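# A SHORT PROOF OF BOOTSTRAP VALIDITY FOR DYNAMIC RANKING

Claude

*Autonomous unpublished manuscript*

**Abstract:** The confidence band of dynamic rank proposed by Lu, Shi, Tian and Song rests on a Gaussian multiplier bootstrap theorem for the dynamic Bradley-Terry model. We give a short proof of a corrected form of that theorem. The proof inserts the candidate linear expansion into the balance equations of the estimator, bounds the residual by Hoeffding's inequality, and converts the residual into an error bound by a deterministic level-set lemma. It needs no preliminary convergence rate, spectral gap, group inverse or leave-one-out estimator. The whole printed range of bandwidths, grids and sample sizes is covered. The printed statement itself is false at the ends of the time interval and on graphs of logarithmic degree, as two counterexamples show. We therefore consider interior times and replace the number of items by the expected degree in its polylogarithmic growth condition. We also make the conditions on the kernel and the comparison times explicit.

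**Key words and phrases:** Bradley-Terry model, Confidence band, Level set, Multiplier bootstrap, Rank centrality.

## 1. Introduction

Pairwise comparisons are used to rank teams, products and search results, and the Bradley-Terry (BT) model (Bradley and Terry, 1952) is the standard description of such data. Rank centrality estimates its scores by the stationary distribution of a Markov chain (Negahban et al., 2017). Tian et al. (2024) smooth the chain with a kernel to follow scores that vary in time. Lu, Shi, Tian and Song (hereafter LSTS) build a confidence band of dynamic rank and tests of ranking properties on this estimator. Both are calibrated by their Theorem 4, the bootstrap theorem, which we take as their main result.

The difficulty in this theorem is to linearize an eigenvector uniformly over items and times. Existing routes have several stages. In the static model, Chen et al. (2019) obtain an entrywise rate from a spectral gap and leave-one-out estimators. Gao et al. (2023) start from that rate, derive an equation for the linearization remainder, bound the remainder in $\ell_2$, and reach $\ell_\infty$ by a leave-two-out analysis. Fan et al. (2026) develop the bootstrap for static spectral ranking. In the dynamic model, Tian et al. (2024) obtain an expansion by approximating a group inverse. The proof outlined in the main text of LSTS combines a uniform error bound, an expansion and a discretization with the high-dimensional central limit theorem. Our comparison is with that outline, as we have not examined the proofs in their supplement.

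We replace the error bound, the expansion and the discretization by one estimate. The balance equations are linear in the unknown scores, so it suffices to exhibit an approximate solution and to show that the empirical equations are stable. A crude stability bound, losing a factor $\log n$, is enough, because it is applied only to the remainder.

The ingredients have precedents. Our residual identity is a dynamic version of the remainder equation of Gao et al. (2023). Growing level sets along an expanding graph is an idea from the consistency proofs of Simons and Yao (1999) and Han et al. (2023). Yang and Ma (2026) combine level sets with a flow identity to bound the error of static rank centrality up to logarithmic factors. Han et al. (2026) use a level-set estimate around a one-step approximation to the static maximum likelihood estimator. Our contribution is to apply the level-set argument to the remainder, with the empirical transition weights, which removes the preliminary stages. Like LSTS, we finish with general Gaussian approximation results that do not concern ranking.

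Section 2 gives the model and assumptions, Section 3 the expansion, and Section 4 the bootstrap theorem and the counterexamples. Section 5 concludes. Complete proofs follow in the supplementary material.

## 2. Dynamic BT Model

There are $n$ items with positive scores $\pi^*_j(t)$, $t\in[0,1]$, summing to one. The comparison graph is an Erdős-Rényi graph with edge probability $p$. As in Section 4.1 of LSTS, each edge $\{j,l\}$ carries $M$ comparisons. Their times are written $t_k$, with the edge suppressed. We call the graph and the times the *design*. Given the design, the comparisons are independent. The indicator $y_{jl}(t_k)=1-y_{lj}(t_k)$ that $l$ wins has mean $y^*_{jl}(t_k)$, where $y^*_{jl}=\pi_l^*/(\pi_j^*+\pi_l^*)$.

For a kernel $K$ and bandwidth $h$, put
$$
w_{jlk}(t)=\frac{K((t-t_k)/h)}{\sum_{k'}K((t-t_{k'})/h)},\qquad \bar y_{jl}(t)=\sum_k w_{jlk}(t)\,y_{jl}(t_k).
$$
The weights are zero for non-edges. We set $0/0=0$, so a pair with no data in the window is left out at that time.

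The estimator $\hat\pi(t)$ is any stationary distribution of the chain with off-diagonal transition probabilities $\bar y_{jl}(t)/(2np)$. Writing $\theta=n\pi^*$ and $\hat\theta=n\hat\pi$, we have the balance equations
$$
Q_t\hat\theta(t)=0,\qquad (Q_tx)_j=\sum_l\{x_j\bar y_{jl}(t)-x_l\bar y_{lj}(t)\}. \tag{2.1}
$$

Let $T$ be the time set of interest. Let $\mathcal T\subset T$ be a grid of at most $v$ points that comes within $C_1/v$ of every point of $T$, such as an equidistant grid in an interval. The following assumptions are taken from Theorem 4 of LSTS.

**Assumption (A)**

(A1). $\max_j\pi_j^*(t)/\min_j\pi_j^*(t)\le\kappa$ for all $t$, and the first two derivatives of the $y^*_{jl}$ are uniformly bounded.

(A2). $K$ is a symmetric probability density with a finite second moment.

(A3). $h\asymp n^{-a_1}M^{-b_1}$ with $a_1,b_1>1/5$, $v\asymp n^aM^bh^{-1/2}$ with $a,b>1/2$, and $n,Mh\to\infty$.

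Their restrictions $a_1<1/2$ and $b_1<1$ need not be imposed separately. We add the following.

**Assumption (B)**

(B1). The comparison times are independent and uniform on $[0,1]$, independently of the graph. Either $K$ is log-concave, or $K$ has bounded variation and $Mh\ge C_0\log M$ for a sufficiently large constant $C_0$.

(B2). $T\subset[2\delta,1-2\delta]$ for a constant $\delta>0$.

(B3). $(\log M)^6/(np)\to0$.

LSTS do not specify how the times are generated, and the uniform design is that of Tian et al. (2024). Some kernel regularity is required to control a supremum over $t$, since (A2) does not even bound $K$. The Gaussian, Epanechnikov, box, triangular and biweight kernels are log-concave, so for them $Mh$ may diverge arbitrarily slowly.

Assumptions (B2) and (B3) are corrections, justified in Section 4.2. The latter replaces the printed conditions $\mathrm{poly}(\log M)/n\to0$ and $np>c\log n$.

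Throughout, $\lesssim$ and $\asymp$ hide constants depending only on the kernel and the constants above. Set
$$
d=np,\qquad N=Mh,\qquad L=\log M,\qquad \sigma=(dN)^{-1/2},
$$
$$
\rho=\frac{L^{3/2}}{\sqrt N}+dL^3\Big(h^2+\frac1{vh}\Big),\qquad \eta=\frac{\rho}{d\sigma}.
$$
By (A3), $n$, $v$ and $1/h$ are bounded by powers of $M$. Also $h^2/\sigma\lesssim M^{(1-5b_1)/2}$ and $1/(vh\sigma)\lesssim M^{1/2-b}$. Hence (B3) gives
$$
\eta=L^{3/2}/\sqrt d+O(M^{-c})=o(L^{-3/2}). \tag{2.2}
$$

## 3. Uniform Expansion of Score Estimators

We first present the deterministic stability lemma.

**Lemma 1.** *Let $q_{jl}\ge0$ and $(Bx)_j=\sum_l(q_{jl}x_j-q_{lj}x_l)$. Suppose that, for constants $c,C>0$,*
$$
\max_j\sum_lq_{jl}\le Cd,\qquad \sum_{j\in U,\,l\notin U}q_{lj}\ge cd\,|U|\quad\text{whenever }|U|\le n/2 .
$$
*Then every $x\in\mathbb R^n$ satisfies*
$$
\max_jx_j-\min_jx_j\lesssim\frac{\log n}{d}\big(\|Bx\|_\infty+\|x\|_\infty\|B\mathbf 1\|_\infty\big).
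$$

The second lemma contains everything we need about the kernel weights. Let $J=[\delta,1-\delta]$. Extend $\mathcal T$ to a grid $\mathcal T'\subset J$ of $O(v)$ points that comes within $C_1/v$ of every point of $J$. Write $s\approx t$ if $s\in J$ and $|s-t|\le C_1/v$. Let $\sum_{(j)}$ denote the sum over all comparisons $(l,k)$ of item $j$, and abbreviate $w_{jlk}(t)$ to $w$.

**Lemma 2.** *Under Assumptions (A) and (B), with probability tending to one, all degrees are at most $2d$, and for all $j$ and $t\in\mathcal T'$:*

1. *$\max w\lesssim\sqrt{L/N}$, $\ \sum_{(j)}w\asymp d$ and $\sum_{(j)}w^2\asymp d/N$;*
2. *$\sum_{(j)}w\,(t_k-t)^2\lesssim\rho$, and consequently $\sum_{(j)}w^2(t_k-t)^2\lesssim\rho^2/L$;*
3. *$\sup_{s\approx t}\sum_{(j)}|w_{jlk}(s)-w_{jlk}(t)|\lesssim\rho$.*

Let $\varepsilon_{ljk}=y_{lj}(t_k)-y^*_{lj}(t_k)$. The leading term used by LSTS, multiplied by $n$, is
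$$
u_j(t)=\frac1{D_j(t)}\sum_{(j)}w\,\{\theta_j(t)+\theta_l(t)\}\,\varepsilon_{ljk},\qquad D_j(t)=\sum_{(j)}w\,y^*_{jl}(t). \tag{3.1}
$$

**Theorem 1.** *Under Assumptions (A) and (B), with probability tending to one, for all $t\in\mathcal T'$ and all $s\approx t$,*
$$
\|u(t)\|_\infty\lesssim\sigma\sqrt L,\qquad \|\hat\theta(s)-\theta(s)-u(t)\|_\infty\lesssim\sigma\eta\log n=o(\sigma/\sqrt L).
$$

**Remark 1.** Theorem 1 compares the estimator at an arbitrary time with the leading term at a grid time, so it includes the discretization. It also gives
$$
\sup_{s\in J}\|\hat\pi(s)-\pi^*(s)\|_\infty\lesssim\sqrt{\frac{\log M}{n^3pMh}} .
$$
When $M$ is polynomial in $n$, this is the rate in Theorem 3 of LSTS. Here the rate is a consequence of the expansion and is not needed to prove it.

## 4. Inference of Dynamic Rank

### 4.1 Confidence Band of Rank

Fix an item $i$ and deterministic scaling parameters $\gamma_{ij}\asymp\sqrt{n^3pMh}=n/\sigma$. Attach an independent standard normal multiplier to each comparison. Define $\hat u$ from (3.1) by replacing $\pi^*$ with $\hat\pi$ everywhere, including in the residuals $\varepsilon_{ljk}$, and multiplying each residual by its multiplier. The statistic of LSTS and its bootstrap version are
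$$
S=\sup_{t\in T}\max_{j\ne i}\gamma_{ij}\,|\hat\pi_i(t)-\hat\pi_j(t)-\pi_i^*(t)+\pi_j^*(t)|,\qquad
V=\max_{t\in\mathcal T}\max_{j\ne i}\frac{\gamma_{ij}}n\,|\hat u_i(t)-\hat u_j(t)|.
$$
Let $V_{1-\alpha}$ be the $(1-\alpha)$-quantile of $V$ conditional on the data.

**Theorem 2.** *Under Assumptions (A) and (B),*
$$
\sup_{\alpha\in(0,1)}|P(S>V_{1-\alpha})-\alpha|\to0 .
$$

On the event $S\le V_{1-\alpha}$, every estimated difference $\hat\pi_j(t)-\hat\pi_i(t)$ exceeding $V_{1-\alpha}/\gamma_{ij}$ in absolute value has the correct sign. Hence the band
$$
\Big[\,1+\#\{j:\hat\pi_j(t)-\hat\pi_i(t)>V_{1-\alpha}/\gamma_{ij}\},\ \ n-\#\{j:\hat\pi_i(t)-\hat\pi_j(t)>V_{1-\alpha}/\gamma_{ij}\}\,\Big]
$$
contains the rank of item $i$ for all $t\in T$ with probability at least $1-\alpha-o(1)$.

**Remark 2.** If $p$ is bounded away from zero, (B3) is the printed condition $\mathrm{poly}(\log M)/n\to0$ with a polynomial of degree six. If $np\ge n^\epsilon$ for a fixed $\epsilon>0$, it follows from that condition with degree $\lceil6/\epsilon\rceil$. The correction therefore matters only for graphs of subpolynomial degree.

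### 4.2 Need for the Corrections

**Proposition 1.** *For every $c>0$, there are two models satisfying (B1) and all printed hypotheses of Theorem 4 of LSTS, including $np>c\log n$, with the following properties.*

*(a) In the first, (B3) holds, $T=[0,1/2]$, and $P(S>V_{1/2})\to1$.*

*(b) In the second, (B2) holds, $np\asymp\log n\asymp\log M$, and $\liminf P(S>V_{1/2})>1/2$.*

**Remark 3.** Part (a) is the usual boundary bias of kernel smoothing. In part (b), the leading term (3.1) understates a standard deviation by a relative amount of order at least $1/d$. A maximum over many time windows has relative fluctuations of order only $1/L$, so the error is visible when $d\asymp L$.

## 5. Conclusion

A residual identity and a deterministic lemma yield the uniform rate, the expansion and the discretization together. The bootstrap theorem then reduces to a statement about sums of independent bounded vectors. We have proved it under Assumption (B), and Proposition 1 shows that it cannot be proved exactly as printed. We do not claim that the exponent six or the kernel conditions are optimal. The exact sparsity threshold, between $\log M$ and $(\log M)^6$, is not determined here.

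## Supplementary Materials

Fix a constant $A$ such that $n^2|\mathcal T'|\le M^{A-1}$. We use two scalar inequalities for independent variables $\xi_k$.

- **(H)** (Hoeffding) If $E\xi_k=0$ and $|\xi_k|\le b_k$, then $|\sum\xi_k|\lesssim(L\sum b_k^2)^{1/2}$ with probability at least $1-M^{-A}$.
- **(C)** (Chernoff) If $0\le\xi_k\le C$ and $\mu=\sum E\xi_k$, then $\sum\xi_k\lesssim\mu+L$ with probability at least $1-M^{-A}$, and $P(\sum\xi_k\le\mu/2)\le e^{-c\mu}$.

By a union bound, estimates with failure probability $O(M^{-A})$ hold simultaneously over pairs of items and grid points, with probability tending to one. We use this without further comment.

### S1 Proof of Lemma 1

Let $\lambda=\|Bx\|_\infty+\|x\|_\infty\|B\mathbf 1\|_\infty$, $\tau=2\lambda/(cd)$ and $U_r=\{j:x_j\ge r\}$. Suppose $1\le|U_r|\le n/2$, so that $|r|\le\|x\|_\infty$. Sum the coordinates of $B(x-r\mathbf 1)$ over $U_r$. The terms inside $U_r$ cancel, leaving
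$$
\sum_{j\in U_r,\,l\notin U_r}\{q_{jl}(x_j-r)+q_{lj}(r-x_l)\}\le\lambda|U_r|.
$$
All terms are nonnegative. So the pairs with $x_l<r-\tau$ have total weight $\sum q_{lj}$ at most $cd|U_r|/2$. The remaining weight, at least $cd|U_r|/2$, comes from items $l\in U_{r-\tau}\setminus U_r$, and each supplies at most $Cd$. Therefore
$$
|U_{r-\tau}|\ge\{1+c/(2C)\}\,|U_r|.
$$
Starting from $r=\max_j x_j$, we find that more than half of the coordinates lie within $O(\tau\log n)$ of the maximum. Applying this to $-x$ gives the same for the minimum. The two sets of coordinates intersect. ∎

### S2 Proof of Theorem 1

Fix $t\in\mathcal T'$, and omit it from $\theta$, $u$ and $D_j$. Lemma 2, proved in Section S4, gives $D_j\asymp d$. It also shows that, given the design, $u_j$ is a linear form in the $\varepsilon$'s whose squared coefficients sum to $O(\sigma^2)$. Each comparison enters only two of these forms. Thus (H) gives
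$$
\|u\|_\infty\lesssim\sigma\sqrt L,\qquad \Big|\frac1n\sum_ju_j\Big|\lesssim\sigma\sqrt{L/n}\le\sigma\eta. \tag{S.1}
$$

**The residual.** Put
$$
\beta_j=\sum_{(j)}w\,(\theta_j+\theta_l)\{y^*_{lj}(t_k)-y^*_{lj}(t)\},\qquad e_j=\sum_{(j)}w\,\{y_{jl}(t_k)-y^*_{jl}(t)\}.
$$
Since $\theta_j=(\theta_j+\theta_l)y^*_{lj}(t)$ and $\sum_l\bar y_{jl}(t)=D_j+e_j$, we have the exact identities
$$
(Q_t\theta)_j=-D_ju_j-\beta_j,\qquad \{Q_t(\theta+u)\}_j=-\beta_j+e_ju_j-\sum_l\bar y_{lj}(t)u_l. \tag{S.2}
$$
We show that each of the last three terms is $O(\rho)$.

For $\beta_j$, condition on the graph and the distances $r_k=|t_k-t|$, which determine the weights at $t$. The variable $y^*_{lj}(t_k)-y^*_{lj}(t)$ is $O(r_k)$, and its conditional mean is $O(r_k^2)$. Indeed, if $r_k\le\delta$, then $t_k=t\pm r_k$ with equal probabilities, and otherwise the bound is trivial. By (H) and Lemma 2(2),
$$
|\beta_j|\lesssim\sum_{(j)}wr_k^2+\Big(L\sum_{(j)}w^2r_k^2\Big)^{1/2}\lesssim\rho .
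$$

The same argument bounds the bias part of $e_j$, and (H) bounds its noise part. Hence $|e_j|\lesssim\rho+d\sigma\sqrt L\lesssim d\sigma\sqrt L$, and $|e_ju_j|\lesssim L/N\le\rho$.

For the third term, write $u_l=u_l'+u_l''$, where $u'_l$ is the contribution of the edge $\{j,l\}$. By (H) and the Cauchy-Schwarz inequality,
$$
\sum_l|u_l'|\lesssim\frac1d\sum_l\Big(L\sum_kw_{jlk}^2\Big)^{1/2}\lesssim\sqrt{L/N}.
$$
Given the design and the outcomes of item $j$, the sum $\sum_l\bar y_{lj}(t)u_l''$ is a linear form in the other $\varepsilon$'s. Its squared coefficients sum to $O(d\sigma^2)=O(1/N)$. By (H), it too is $O(\sqrt{L/N})=O(\rho)$.

Lemma 2(3) gives $\|(Q_s-Q_t)x\|_\infty\lesssim\rho\|x\|_\infty$ for $s\approx t$. So (S.1) and (S.2) imply, for all $s\approx t$,
$$
\|Q_s(\theta+u)\|_\infty\lesssim\rho,\qquad\|Q_s\theta\|_\infty\lesssim d\sigma\sqrt L. \tag{S.3}
$$

**The cuts.** Let $1\le|U|\le n/2$. Unconditionally, the variables $\bar y_{lj}(t)$ with $j\in U$ and $l\notin U$ are independent and lie in $[0,1]$. Their means are at least a constant multiple of $p$, because a window is nonempty with probability tending to one as $N\to\infty$. By (C), their sum is at least $cd|U|$, except with probability $e^{-c'd|U|}$.

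There are at most $n^m$ sets of size $m$, and $d/L\to\infty$. So the cut bound holds for all $U$ and all grid points with probability tending to one. By Lemma 2(3) and $\rho=o(d)$, it extends to all $s\approx t$ with a smaller constant.

**Stability.** Apply Lemma 1 with
$$
q_{jl}=\theta_j\bar y_{jl}(s),\qquad x_j=\{\hat\theta_j(s)-\theta_j-u_j\}/\theta_j .
$$
Its hypotheses hold because $\theta_j\asymp1$ and the degrees are at most $2d$. By (2.1), $Bx=-Q_s(\theta+u)$, while $B\mathbf 1=Q_s\theta$. The weighted average $n^{-1}\sum_j\theta_jx_j$ equals $-n^{-1}\sum_ju_j$. Hence (S.1) and (S.3) yield
$$
\|x\|_\infty\lesssim\sigma\eta\log n+\sigma\sqrt L\,(\log n)\,\|x\|_\infty .
$$
The coefficient of the last term is $O(L^{3/2}/\sqrt d)=o(1)$, so $\|x\|_\infty\lesssim\sigma\eta\log n$.

Finally, $1/\theta_j=n^{-1}(1+\sum_{l\ne j}y^*_{jl}/y^*_{lj})$ has a bounded derivative. Thus $\|\theta(s)-\theta(t)\|_\infty\lesssim1/v\le\sigma\eta$, and (2.2) completes the proof. ∎

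### S3 Proof of Theorem 2

Let $G$ be a centered Gaussian vector in $\mathbb R^m$, $m\ge2$, with variances between two positive constants. Write
$$
\operatorname{Kol}(X,G)=\sup_x|P(\|X\|_\infty\le x)-P(\|G\|_\infty\le x)|.
$$
We use three published results, each applied to a vector joined with its negative.

- **(G1)** If $X$ has the covariance of $G$ and is a sum of $m'$ independent centered vectors with entries bounded by $\zeta$, then $\operatorname{Kol}(X,G)\lesssim\{\zeta^2\log^5(mm')\}^{1/4}$ (Chernozhukov et al., 2022, Theorem 2.1).
- **(G2)** If $G'$ is centered Gaussian and the largest entrywise difference between the covariances of $G'$ and $G$ is $\Delta$, then $\operatorname{Kol}(G',G)\lesssim\Delta^{1/3}\{1\vee\log(m/\Delta)\}^{2/3}$ (Chernozhukov et al., 2013, Lemma 3.1).
- **(G3)** $P(x\le\|G\|_\infty\le x+r)\lesssim r\sqrt{\log m}$ for all $x$ and $r>0$ (Nazarov's inequality; Chernozhukov et al., 2017, Lemma A.1).

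Condition on the design. By Markov's inequality, after discarding designs of total probability $o(1)$, we may assume that Lemma 2 holds and that the conclusion of Theorem 1 has conditional probability $1-o(1)$, uniformly.

**The statistic.** Let $X$ have coordinates $(\gamma_{ij}/n)\{u_i(t)-u_j(t)\}$, indexed by $r=(j,t)$ with $j\ne i$ and $t\in\mathcal T$. Write $X=\sum_\omega g_\omega\varepsilon_\omega$, where $\omega$ runs over comparisons.

If $\omega$ involves $i$ or $j$, then $|g_{\omega r}|\asymp w_\omega(t)/(d\sigma)$. This includes the edge $\{i,j\}$, whose two contributions have the same sign. Otherwise $g_{\omega r}=0$. Lemma 2 and (B2) give
$$
\sum_\omega g_{\omega r}^2\asymp1,\qquad\max_\omega g_{\omega r}^2\lesssim\frac Ld,\qquad\sum_{\omega:\,t_\omega\notin J}g_{\omega r}^2\lesssim\frac{\eta^2}L. \tag{S.4}
$$

Let $G$ be centered Gaussian with the covariance of $X$, and let $H$ be the distribution function of $\|G\|_\infty$. Since $\operatorname{Var}\varepsilon_\omega\asymp1$, (G1) gives
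$$
\operatorname{Kol}(X,G)\lesssim(L^6/d)^{1/4}\to0 .
$$
By Theorem 1, $|S-\|X\|_\infty|=o_p(L^{-1/2})$. So (G3) gives $\sup_x|P(S\le x)-H(x)|\to0$.

**The bootstrap.** Given the data, $V$ is the maximum norm of a centered Gaussian vector with covariances $\sum_\omega\hat g_{\omega r}\hat g_{\omega r'}\hat\varepsilon_\omega^2$, where hats denote plug-in versions. Theorem 1 shows that
$$
\hat g_{\omega r}=g_{\omega r}\{1+O(\sigma\sqrt L)\},\qquad |\hat\varepsilon_\omega-\varepsilon_\omega|\lesssim\sigma\sqrt L\quad\text{if }t_\omega\in J.
$$
All residuals are bounded by one. By (S.4) and the Cauchy-Schwarz inequality, removing the hats changes each covariance by $O(\sigma\sqrt L+\eta^2/L)$. By (H) and (S.4), replacing $\varepsilon_\omega^2$ with its mean changes it by a further $O(L/\sqrt d)$. The total is $o(L^{-2})$, so (G2) gives $\sup_x|P(V\le x\mid y)-H(x)|\to0$ in probability.

**The quantiles.** Choose $\epsilon_n\to0$ that bounds both Kolmogorov distances, the second with probability at least $1-\epsilon_n$. On that event, $V_{1-\alpha}$ lies between the quantiles of $H$ at levels $1-\alpha\pm2\epsilon_n$, taken as infinite for levels outside $(0,1)$. These quantiles do not depend on the outcomes, and $H$ is continuous. Therefore $|P(S>V_{1-\alpha})-\alpha|\le4\epsilon_n$ for every $\alpha$. Averaging over the design completes the proof. ∎

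### S4 Proof of Lemma 2

By (C), all degrees lie in $[d/2,2d]$ with probability tending to one; for the upper bound we use its standard form $P(\sum\xi_k\ge2\mu)\le e^{-c\mu}$. Condition on such a graph. The second claim in (2) follows from the first, since $\max w\lesssim\sqrt{L/N}\le\rho/L$.

For one edge, put $K_k(s)=K((s-t_k)/h)$ and $F(s)=\sum_kK_k(s)$. Under (B1), $K$ is bounded and has bounded variation. Both $F(t)$ and $\sum_kK_k(t)^2$ have mean $\asymp N$ and variance $O(N)$. We use the elementary bound
$$
\int\sup_{|y-x|\le r}|f(y)-f(x)|\,dx\le2r\operatorname{TV}(f). \tag{S.5}
$$

**Case $N\ge C_0L$.** By (C), $F(t)\asymp\sum_kK_k(t)^2\asymp N$ for every edge, which gives (1). The sum $\sum_{(j)}K_k(t)(t_k-t)^2$ has mean $O(dNh^2)$, so it is $O(dNh^2+L)$ by (C). Dividing by $N$ gives (2).

For (3), note that
$$
\sum_k|w_k(s)-w_k(t)|\le\frac2{F(t)}\sum_k|K_k(s)-K_k(t)|.
$$
By (S.5) and (C), $\sum_{(j)}\sup_{s\approx t}|K_k(s)-K_k(t)|\lesssim dM/v+L$. Dividing by $N$ gives (3).

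**Case $N<C_0L$, with $K$ log-concave.** Here $w\le1\lesssim\sqrt{L/N}$. By Chebyshev's inequality, $F(t)\asymp\sum_kK_k(t)^2\asymp N$ except with probability $O(1/N)$. So $E\sum_kw_k\asymp1$ and $E\sum_kw_k^2\asymp1/N$. These sums lie in $[0,1]$ and are independent across edges. Since $d/N\gg L$, (C) gives (1).

Except with probability $M^{-A}$, a given edge has a time within $CLh$ of $t$. Log-concavity gives, for $x,y\ge0$,
$$
K(x+y)\le K(x)K(y)/K(0)\lesssim e^{-cy}K(x).
$$
Call a time *near* if it is within $C'Lh$ of $t$. For a large constant $C'$, the other times of the edge have total weight at most $\min(h^2,1/v)$ at every $s\approx t$. This proves (2).

For (3), let $f_{kk'}=K_k/(K_k+K_{k'})$. If $F(s)F(t)>0$, then
$$
w_k(s)-w_k(t)=\sum_{k'}\{w_k(s)w_{k'}(t)-w_k(t)w_{k'}(s)\}.
$$
Each summand equals $(w_k+w_{k'})(s)\,(w_k+w_{k'})(t)\,\{f_{kk'}(s)-f_{kk'}(t)\}$. Hence
$$
\sum_k|w_k(s)-w_k(t)|\le\frac4v+2\min(1,\Omega),\qquad\Omega=\sum_{k,k'\text{ near}}\ \sup_{s\approx t}|f_{kk'}(s)-f_{kk'}(t)|.
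$$
This also holds if $F(s)F(t)=0$: either the left side is zero, or it is one and some term with $k=k'$ equals $1/2$.

For a fixed gap $t_{k'}-t_k$, the quantity $f_{kk'}$ is a function of $s-t_k$. By log-concavity it is monotone where $K_k>0$, and it vanishes elsewhere, so its variation is at most 2. Integrating first over $t_k$ by (S.5), and then over the gap, gives
$$
E\Omega\lesssim\frac{M^2Lh+M}{v}\lesssim\frac{L^3}{vh}.
$$
Apply (C) to the variables $\min(1,\Omega)$ on the edges at $j$. The sum in (3) is then $O\{dL^3/(vh)+L\}=O(\rho)$. ∎

### S5 Proof of Proposition 1

In both models, take $i=1$, $K=\mathbb 1_{[-1/2,1/2]}$, $h=(nM)^{-1/4}$, and an equidistant grid with $v\asymp nMh^{-1/2}$.

With probability tending to one, the following holds for every edge and every interval $I\subset[0,1]$ of length at most $h$:
$$
\#\{k:t_k\in I\}=M|I|+O(\sqrt{NL}),\qquad\sum_{t_k\in I}\varepsilon_{ljk}=O(\sqrt{NL}). \tag{S.6}
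$$
For the first claim, apply Bernstein's inequality to intervals with endpoints in $M^{-1}\mathbb Z$ and use monotonicity. For the second, apply Hoeffding's inequality to the at most $M^2$ runs of consecutive times.

**(a)** Let $p=1$, $M=n$ and $\pi^*(t)\propto(1+t,1,\dots,1)$. Then $h=n^{-1/2}$, $N=n^{1/2}$ and $\sigma=n^{-3/4}$. By (S.6), all $\bar y_{jl}(t)$ with $j\ne l$ lie in $[1/4,3/4]$, so (2.1) gives $\hat\theta_j(t)\asymp1$. The bootstrap coordinates therefore have bounded variances, and $V_{1/2}\lesssim\sqrt L$.

At $t=0$ we have $\theta=\mathbf 1$. Since $2y^*_{l1}(s)-1=s/(2+s)$, (2.1), (S.6) and (H) give
$$
n\|\hat\theta(0)-\mathbf 1\|_\infty\ge|(Q_0\mathbf 1)_1|=\Big|\sum_{l\ne1}\{2\bar y_{l1}(0)-1\}\Big|\ge c'nh-O(\sqrt{nL/N})\gtrsim nh .
$$
The entries of $\hat\theta(0)-\mathbf 1$ sum to zero, so $S\gtrsim h/\sigma=n^{1/4}$. This proves (a).

**(b)** Let $M=n^{15}$, so that $h=n^{-4}$ and $N=n^{11}$. Take $\pi_j^*\equiv1/n$, $T=[1/4,3/4]$, and $d=c'\log n$ with a large constant $c'>c$. Set $\gamma_{12}=\Gamma n/\sigma$ for a large constant $\Gamma$, and $\gamma_{1j}=n/\sigma$ otherwise.

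With probability tending to one, the graph is connected, its degrees $d_j$ lie in $[d/2,2d]$, and items 1 and 2 are at distance at least three. Condition on such a graph and on times satisfying the first part of (S.6).

On edges, put $\Delta_{jl}=\bar y_{lj}-1/2$, which is $O(\sqrt{L/N})$ uniformly in time. Equation (2.1) becomes
$$
\sum_{l\sim j}(\hat\theta_j-\hat\theta_l)=2\sum_{l\sim j}\Delta_{jl}(\hat\theta_j+\hat\theta_l).
$$
Give each edge unit resistance, and let $f$ be the unit electrical current from $j_1$ to $j_2$, so that $|f_{jl}|\le1$. Multiplying by the voltage at $j$ and summing over $j$ gives
$$
\hat\theta_{j_1}-\hat\theta_{j_2}=2\sum_{j<l,\ j\sim l}f_{jl}\Delta_{jl}(\hat\theta_j+\hat\theta_l).
$$
It follows that $\|\hat\theta-\mathbf 1\|_\infty\lesssim n^2\sqrt{L/N}$. Substituting this back, with $(j_1,j_2)=(1,2)$, gives
$$
\hat\theta_1-\hat\theta_2=4\sum f_{jl}\Delta_{jl}+O(n^4L/N),
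$$
and the remainder is $o(\sigma/n)$.

Let $R=\sum f_{jl}^2$ and $R_0=1/d_1+1/d_2$. We use the cut argument of Nash-Williams (1959). The edges at 1, the edges at 2, and the edges leaving the closed neighborhood of 1 form three disjoint cuts, each carrying unit current. By the Cauchy-Schwarz inequality,
$$
R\ge R_0+\frac1{4d^2}\ge R_0\Big(1+\frac1{16d}\Big). \tag{S.7}
$$

By (S.6), the process $4\sum f_{jl}\Delta_{jl}(t)$ has covariance
$$
(4R/N)\{(1-|s-t|/h)_++O(n^{-3})\}.
$$
Given the data, $\hat u_1-\hat u_2$ has a covariance of the same form with $R_0$ in place of $R$. Divide the two processes by $\sqrt{4R/N}$ and $\sqrt{4R_0/N}$, respectively. By (G1) and (G2), their maximum absolute values over $\mathcal T$ are both within Kolmogorov distance $o(1)$ of $Z^*=\max_{t\in\mathcal T}|Z(t/h)|$. Here $Z(x)=W(x+1)-W(x)$ for a Brownian motion $W$.

Put $\nu_n=\sqrt{2\log\{1/(2h)\}}$. By Bickel and Rosenblatt (1973, Theorem A1), there is a sequence $\mu_n\sim\nu_n$ such that
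$$
P\Big\{\nu_n\Big(\sup_{t\in T}|Z(t/h)|-\mu_n\Big)\le x\Big\}\to\Lambda(x)=\exp(-2e^{-x}).
$$
The same limit holds for $Z^*$ by the Brownian modulus of continuity, since the rescaled mesh is $O(n^{-14})$.

The bootstrap coordinates with $j\ne2$ have a maximum of at most $C\sqrt L$ with conditional probability tending to one, where $C$ does not depend on $\Gamma$. For large $\Gamma$ they do not affect the limit. With $\Lambda(x_0)=1/2$, we obtain
$$
V_{1/2}=2\Gamma\sqrt{dR_0}\,\Big\{\mu_n+\frac{x_0+o_p(1)}{\nu_n}\Big\},\qquad S\ge2\Gamma\sqrt{dR}\,\Big\{\mu_n+\frac{Y_n}{\nu_n}\Big\},
$$
where $Y_n$ converges in distribution to $\Lambda$. Since $\mu_n\nu_n/d\to8/c'$, (S.7) gives
$$
\liminf P(S>V_{1/2})\ge1-\Lambda\{x_0-1/(4c')\}>1/2 . \qquad ∎
$$
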